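# Capacity of Modulo-Additive Many-to-One Interference Channels with a Shared On/Off Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolte, Özgür and Permuter found the capacity region of a modulo-additive Z-interference channel whose cross link is switched on and off by an i.i.d. schedule, known in advance only to the interfering transmitter. We ask what happens when $K$ transmitters that all know the schedule interfere with the same receiver. We determine the capacity region for every $K$ and every finite abelian group. The result extends to arbitrary deterministic direct links with a shared i.i.d. state, provided that the interference is additive and depends on the inputs only through the direct outputs. The optimal scheme uses a shared coordination codebook that carries no message. For the on/off channel with $K\ge2$, a sharp entropy inequality on finite groups gives the sum capacity in closed form. There are three regimes, and in the middle one treating interference as noise is strictly suboptimal, although it is optimal for one interferer. If the cross links are on at least half of the time, the region with equal interferer rates is explicit and is the same for all $K\ge2$. When each cross link also has an independent private schedule, we find the capacity region for the binary alphabet and the sum capacity for every group.

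## I. Introduction

A receiver that is disturbed by several transmitters sees only the combination of their signals, so good codes should make those signals overlap. The many-to-one interference channel is the simplest model of this effect. Its capacity region is known for the linear deterministic model [2] and for deterministic channels whose interferers can be resolved individually [3]. Its sum capacity is known in a noisy interference regime [3].

Less is known when the channel has a state that only the interferers observe. For one interferer, Kolte, Özgür and Permuter [1] characterized the capacity region of the injective deterministic Z-interference channel with noncausal state information. Their main example is a modulo-additive channel whose cross link is on with probability $\lambda$, according to a schedule known to the interferer. They observed that in this example treating interference as noise achieves the whole capacity region, and that revealing the schedule to all nodes does not raise the sum capacity.

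We ask what becomes of this example when $K$ cognitive transmitters interfere with one primary receiver. If the schedule records when the primary link uses their band, then they all know the same schedule. They can therefore agree, as a function of it, on the slots in which they will interfere together.

Our first result is a single-letter capacity region for channels with a shared i.i.d. state. The direct links are deterministic, and the primary receiver sees additive interference that depends on the inputs only through the direct outputs. The scheme adapts the coordination codebook of [1]. In that work the coordination codeword implicitly carries part of a message. Here it depends on the state alone, so all interferers can find it without communicating.

We then specialize to the on/off channel over a group of order $q$, and obtain its sum capacity in closed form for all $K\ge 2$. For two binary interferers the answer is

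$$
C_{\rm sum}=\begin{cases}3-2\lambda,&\lambda\le 1/4,\\ 3-2\lambda+D(\lambda\|1/4),&1/4\le\lambda\le2/5,\\ 3-h(\lambda/2),&\lambda\ge2/5,\end{cases}
$$

where $h$ and $D$ are the binary entropy and divergence. Neither observation of [1] survives a second interferer. Treating interference as noise falls short throughout the middle regime, and revealing the schedule raises the sum capacity for every $0<\lambda<1$. We also give an explicit region of equal interferer rates that does not depend on $K$, and determine exactly when it is optimal. These evaluations rest on the sharp inequality

$$
H(Z_1)+H(Z_2)-H(Z_1+Z_2)\le\frac{q\log q}{q-1}\,\mathsf P(Z_1+Z_2\ne0)
$$

for independent group-valued variables. Unlike entropy power inequalities on finite groups [16], [18], it involves the probability of an atom of the sum. We have not found it in the literature.

The closest earlier results, besides [1], are the following. Cadambe and Jafar [3] showed that, without state, our assumption on the interference makes treating it as noise sum-rate optimal. Our middle regime shows that this fails with a shared noncausal state. Liu and Goldsmith [4] solved the Z-interference channel with a modulo-additive interfered link and no state, and Lapidoth and Wang [5] solved the state-dependent semideterministic broadcast channel. Their converses, like those in [7], [8], use the identity of Körner and Marton [6], and so does ours. These techniques already handle a single interferer, and our contribution concerns $K\ge2$. With several informed encoders, random coding can be strictly suboptimal [9]. Work on bursty and fading interference, such as [10], [11], gives the state to the interfered receiver, while [12] studies the cancellation of additive Gaussian states.

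In the second setting we consider, each cross link also has its own independent schedule, known only to its transmitter. We find the capacity region for $q=2$ and the sum capacity for all $q$. Finally, we extend the shared-state result to noisy direct links whose receivers know the state, and show that cribbing from the primary transmitter does not enlarge that region.

### Organization

Section II defines the models. Section III treats a general shared state, Section IV the on/off channel, and Section V private schedules. Section VI contains the extensions and Section VII a discussion. The entropy inequality is proved in the Appendix.

## II. Model

All alphabets are finite and logarithms are to base 2. Throughout, $G$ is an abelian group of order $q\ge2$. Bold letters collect the interferers' variables, as in $\mathbf Y=(Y_1,\dots,Y_K)$. We write $a*b=a(1-b)+b(1-a)$. Typicality is as in [13], and $\delta(\epsilon)$ denotes a quantity that vanishes with $\epsilon$. Rates are nonnegative.

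### A. State-Dependent Many-to-One Channel

Pair $0$ is the primary pair, and pairs $1,\dots,K$ are the interferers. The state $S^n$ is i.i.d. with pmf $p(s)$. The channel is memoryless, with

$$
Y_k=y_k(X_k,S),\quad k\in[1:K],\qquad Y_0=X_0+T, \tag{1}
$$

where $X_0,T\in G$ and the interference $T$ is drawn according to $p(t|\mathbf y,s)$. This includes the linear deterministic channel of [2] with state-dependent gains, if the primary direct gain is fixed and each cross gain is at most both that gain and the direct gain of its interferer.

The messages $M_k\in[1:2^{nR_k}]$ are uniform and independent of each other and of the state. Encoder $0$ maps $M_0$ to $X_0^n$. For $k\ge1$, encoder $k$ maps $(M_k,S^n)$ to $X_k^n$. Each decoder estimates its message from its own output alone. The capacity region is the closure of the set of rates achievable with vanishing average error probability, and $C_{\rm sum}$ is the maximum of $R_0+\dots+R_K$ over it.

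### B. On/Off Channel with a Shared Schedule

This is the case of (1) in which all inputs lie in $G$, the state is $S\sim{\rm Ber}(\lambda)$ with $0<\lambda<1$, and

$$
Y_k=X_k,\qquad T=S\cdot(X_1+\dots+X_K). \tag{2}
$$

For $K=1$, the choices $G=\mathbb Z_q$ and $G=\mathbb Z_2^L$ give the single-level and multiple-level channels of [1].

### C. On/Off Channel with Private Schedules

Here

$$
Y_k=X_k,\qquad T=S\cdot(B_1X_1+\dots+B_KX_K), \tag{3}
$$

where $S\sim{\rm Ber}(\lambda)$ and $B_k\sim{\rm Ber}(\mu_k)$ are mutually independent and i.i.d. over time, with $\lambda,\mu_k\in(0,1]$. Encoder $k\ge1$ knows $(S^n,B_k^n)$. The other nodes have no state information. When $\lambda=1$, the schedules have no shared component.

## III. State-Dependent Many-to-One Channels

### A. Result for a Shared State

**Theorem 1.** The capacity region of the channel (1) is the set of rate tuples such that

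$$
\begin{aligned}
R_k&\le H(Y_k|V,S),\qquad k\in[1:K],\\
R_0&\le\log q-H(T|V)-I(V;S)
\end{aligned} \tag{4}
$$

for some pmf $p(v|s)\prod_{k=1}^Kp(x_k|v,s)$ with $|\mathcal V|\le|\mathcal S|+K$.

**Remark 1.** If $V$ is independent of $S$, it is an ordinary time-sharing variable. The interferers then use Gelfand–Pinsker coding, and the primary rate is $I(X_0;Y_0|V)$ with $X_0$ uniform. As in [1, Remark 3], we call this subregion of (4) *treating interference as noise* (TIN).

### B. Achievability Scheme

For use in Section V, we also allow mutually independent i.i.d. private states $B_k$, independent of $S$, with $T$ drawn from $p(t|\mathbf y,s,\mathbf b)$. We show that any pmf $p(v|s)\prod_kp(x_k|v,s,b_k)$ achieves

$$
R_k<H(Y_k|V,S,B_k),\qquad R_0<\log q-H(T|V)-I(V;S). \tag{5}
$$

A user with rate zero needs no constraint. Fix such a pmf and $0<\epsilon'<\epsilon$.

*Codebook Generation.*

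- Generate one coordination codebook $v^n(l)$, $l\in[1:2^{nR_c}]$, i.i.d. according to $p(v)$.
- For each $k\ge1$, assign to every $y_k^n$ an independent uniform bin index $\mathsf m_k(y_k^n)\in[1:2^{nR_k}]$.
- Generate the codewords $x_0^n(m_0)$ independently and uniformly on $G^n$.

*Encoding.*

- Every interferer selects the smallest $l$ with $(v^n(l),s^n)\in\mathcal T_{\epsilon'}^{(n)}$, or $l=1$ if there is none. Call the selected codeword $v^n$.
- Let $P_k=\prod_ip(x_{ki}|v_i,s_i,b_{ki})$. Encoder $k$ draws its input from $P_k$ conditioned on $\mathsf m_k(Y_k^n)=m_k$. If this event has probability zero, it sends a fixed sequence.
- Encoder $0$ sends $x_0^n(m_0)$.

*Decoding.*

- Decoder $k\ge1$ outputs $\mathsf m_k(y_k^n)$.
- Let $\mathcal N$ be the set of sequences $t^n$ that are jointly $\epsilon$-typical with some coordination codeword. Decoder $0$ looks for the unique $m_0$ with $y_0^n-x_0^n(m_0)\in\mathcal N$.

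*Probability of Error.* Following the method of [14], we compare the scheme with a reference experiment. In it, the inputs $X_k^n$ are drawn independently from $P_k$, and $M_k$ is then defined to be $\mathsf m_k(Y_k^n)$.

In the reference experiment, decoders $1,\dots,K$ never err. If $R_c>I(V;S)+\delta(\epsilon')$, the covering and conditional typicality lemmas [13] show that $(V^n,S^n,\mathbf B^n,\mathbf Y^n,T^n)$ is $\epsilon$-typical with probability tending to one. In that event $T^n\in\mathcal N$. For a wrong message $m_0$, the sequence $Y_0^n-X_0^n(m_0)$ is uniform and independent of $\mathcal N$. Since $|\mathcal N|\le2^{n(R_c+H(T|V)+\delta(\epsilon))}$, decoder $0$ is reliable if

$$
R_0+R_c<\log q-H(T|V)-\delta(\epsilon).
$$

Now fix the codebooks, bins and states. Let $d_k$ be the total variation distance between the uniform law and the law of $\mathsf m_k(Y_k^n)$ under $P_k$. The two experiments differ only in the law of the messages, so their distance is at most $\sum_kd_k$.

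Put $\eta_k=H(Y_k|V,S,B_k)-\delta(\epsilon)$, and call $y_k^n$ *light* if its probability under $P_k$ is at most $2^{-n\eta_k}$. By typicality, $Y_k^n$ is light with probability tending to one in the reference experiment. Over the random binning, the total probability of the light sequences in a given bin has variance at most $2^{-n(R_k+\eta_k)}$. Summing the standard deviations over the bins gives

$$
\mathsf E\,d_k\le\mathsf P(Y_k^n\text{ is not light})+2^{-n(\eta_k-R_k)/2},
$$

which vanishes if $R_k<\eta_k$.

The error probability of the actual scheme therefore vanishes as well. Some realization of the codebooks and of the encoders' randomness does at least as well as the average, which gives a deterministic code. Eliminating $R_c$ and letting $\epsilon\to0$ proves (5). Constant $B_k$ give the achievability of (4).

### C. Converse

Consider a sequence of reliable codes. Since $T^n$ is independent of $M_0$, Fano's inequality gives, with $\epsilon_n\to0$,

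$$
n(R_k-\epsilon_n)\le H(Y_k^n|S^n),\qquad n(R_0-\epsilon_n)\le n\log q-H(T^n). \tag{6}
$$

Define

$$
U_i=(T^{i-1},S_{i+1}^n),\qquad A_i=(S^n,\mathbf Y^{i-1},T^{i-1}).
$$

Telescoping the differences $H(T^i,S_{i+1}^n)-H(T^{i-1},S_i^n)$ yields the Körner–Marton identity

$$
H(T^n)-H(S^n)=\sum_{i=1}^n\big[H(T_i|U_i)-H(S_i|U_i)\big]. \tag{7}
$$

The inputs need not be independent given $(U_i,S_i)$, so $U_i$ cannot serve as $V$. They are, however, independent given $A_i$. Indeed, the pairs $(X_k^n,Y_k^n)$ are independent across $k$ given $S^n$, and $T^{i-1}$ is independent of $\mathbf X^n$ given $(S^n,\mathbf Y^{i-1})$. Hence

$$
p(\mathbf x_i|a_i)=\prod_{k=1}^Kp(x_{ki}|s^n,y_k^{i-1}), \tag{8}
$$

and in particular $H(Y_k^n|S^n)=\sum_iH(Y_{ki}|A_i)$.

Let $J$ be uniform on $[1:n]$ and independent of everything else. Set $U=(J,U_J)$, $A=(J,A_J)$ and $(S,\mathbf X,\mathbf Y,T)=(S_J,\mathbf X_J,\mathbf Y_J,T_J)$. Then (6)–(8) give

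$$
R_k-\epsilon_n\le H(Y_k|A),\qquad R_0-\epsilon_n\le\log q-H(T|U)-I(U;S).
$$

By the functional representation lemma [13, App. B], we can realize $A$ as $f(U,S,Q)$, where $Q$ is finite and independent of $(U,S)$. Generate $(\mathbf X,\mathbf Y,T)$ from $A$ by its original conditional law. This preserves the joint law of the original variables, because $(U,S)$ is a function of $A$.

Now take $V=(U,Q)$. The pair $(V,S)$ determines $A$, so by (8) the inputs are independent given $(V,S)$. Moreover,

$$
H(Y_k|V,S)=H(Y_k|A),\qquad I(V;S)=I(U;S),\qquad H(T|V)\le H(T|U).
$$

Thus (4) holds up to $\epsilon_n$.

For each $v$, the conditional law of $(S,\mathbf X)$ lies in the compact connected set of laws under which the inputs are independent given $S$. We must preserve $p(s)$, the $K$ entropies $H(Y_k|V,S)$, and $H(S|V)-H(T|V)$. By the support lemma [13, App. C], $|\mathcal S|+K$ values of $V$ suffice. Letting $n\to\infty$ and using compactness completes the proof. ∎

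## IV. The On/Off Channel with a Shared Schedule

### A. Results for the On/Off Channel

Define

$$
\phi_\lambda(\pi)=h(\lambda\pi)-\lambda h(\pi),\qquad0\le\pi\le1.
$$

If $S\sim{\rm Ber}(\lambda)$ and $T=0$ whenever $S=0$, then

$$
I(S;T)=I(S;\mathbb 1\{T\ne0\})=\phi_\lambda(\pi),\qquad\pi=\mathsf P(T\ne0|S=1). \tag{9}
$$

For $\lambda<1$, differentiation gives

$$
\phi_\lambda'(\pi)=-\lambda\log\rho(\pi),\qquad\rho(\pi)=\frac{\lambda(1-\pi)}{1-\lambda\pi}=\mathsf P(S=1|T=0). \tag{10}
$$

Since $\rho$ decreases strictly from $\lambda$ to $0$, the function $\phi_\lambda$ is strictly increasing and strictly convex. Also $\phi_1\equiv0$.

**Theorem 2.** The capacity region of the channel (2) is the set of rate tuples such that

$$
\begin{aligned}
R_k&\le(1-\lambda)\log q+\lambda H(Z_k|W),\qquad k\in[1:K],\\
R_0&\le\log q-\lambda H(Z|W)-\phi_\lambda\big(\mathsf P(Z\ne0)\big)
\end{aligned} \tag{11}
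$$

for some pmf $p(w)\prod_kp(z_k|w)$ with $|\mathcal W|\le K+2$, where $Z_k\in G$ and $Z=Z_1+\dots+Z_K$.

Time sharing over $W$ would cost the primary user the average of $\phi_\lambda$. Coordination replaces this by $\phi_\lambda$ of the average, and the next two results evaluate the consequences. For $K\ge2$, put

$$
\alpha=q^{-(K-1)q/(q-1)},\qquad\beta=\frac{q\alpha}{1+(q-1)\alpha}.
$$

Then $0<\alpha<\beta<1/2$. The last inequality is equivalent to $(q+1)\alpha<1$, which follows from $(1+1/q)^{q-1}<q$.

**Theorem 3.** For $K\ge2$, the sum capacity of the channel (2) is

$$
C_{\rm sum}=\big(1+K(1-\lambda)\big)\log q+
\begin{cases}
0,&\lambda\le\alpha,\\
D(\lambda\|\alpha),&\alpha\le\lambda\le\beta,\\
(K-1)\lambda\log q-\phi_\lambda(1-1/q),&\lambda\ge\beta.
\end{cases}
$$

TIN achieves it if and only if $\lambda\notin(\alpha,\beta)$.

**Theorem 4.** Let $K\ge2$, and let $\mathcal C_{\rm eq}$ be the set of pairs $(R_0,R)$ for which $(R_0,R,\dots,R)$ lies in the capacity region of (2). Let $\mathcal R$ be the set of pairs such that, for some $a\in[0,1]$,

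$$
R\le(1-\lambda+\lambda a)\log q,\qquad R_0\le(1-\lambda a)\log q-\phi_\lambda\big(a(1-1/q)\big). \tag{12}
$$

Then $\mathcal R\subseteq\mathcal C_{\rm eq}$, with equality if and only if $\lambda\ge\beta$.

The region $\mathcal R$ does not depend on $K$, and $\beta$ decays exponentially in $K$. Once $\beta\le\lambda$, further interferers can therefore join at the same rate with no loss to anyone. For $\lambda\ge1/2$, this point is reached at $K=2$.

### B. Proof of Theorem 2

Take a pmf in Theorem 1, and let $(W,Z_1,\dots,Z_K)$ have the law of $(V,\mathbf X)$ given $S=1$. Put $\pi=\mathsf P(Z\ne0)$. By the chain rule and (9),

$$
\begin{aligned}
H(T|V)+I(V;S)&=H(T|V,S)+I(S;T)+I(S;V|T)\\
&=\lambda H(Z|W)+\phi_\lambda(\pi)+I(S;V|T).
\end{aligned} \tag{13}
$$

Also $H(X_k|V,S)\le(1-\lambda)\log q+\lambda H(Z_k|W)$. Dropping $I(S;V|T)$ gives the converse.

For achievability, start from a pmf in (11). Given $S=1$, let $(V,\mathbf X)$ have the law of $(W,Z_1,\dots,Z_K)$. Given $S=0$, let the inputs be uniform and independent of each other and of $V$, and choose

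$$
\mathsf P(V=v|S=0)=\mathsf P(W=v|Z=0). \tag{14}
$$

Given $T=0$, the law of $V$ is then the same for both values of $S$. Given $T\ne0$, the state is constant. Hence $I(S;V|T)=0$, and (4) becomes (11). If $\mathsf P(Z=0)=0$, then $T$ determines $S$, and any choice can replace (14). ∎

### C. Proof of Theorem 3

Let $c=q\log q/(q-1)$, so that $\alpha=2^{-(K-1)c}$. Take a pmf in (11), with $\pi=\mathsf P(Z\ne0)$. Lemma 1 of the Appendix, applied for each value of $W$, gives

$$
\sum_kH(Z_k|W)-H(Z|W)\le(K-1)c\,\pi. \tag{15}
$$

Since $H(Z|W)\ge H(Z_1|W)$, the left side is also at most $(K-1)\log q=(K-1)c(1-1/q)$. Adding the bounds in (11), we obtain

$$
\sum_{k=0}^KR_k\le\big(1+K(1-\lambda)\big)\log q+g(\pi), \tag{16}
$$

where

$$
g(\pi)=\lambda(K-1)c\min\{\pi,1-1/q\}-\phi_\lambda(\pi).
$$

The function $g$ is strictly concave, and it decreases beyond $1-1/q$. It therefore has a unique maximizer $\pi^*\in[0,1-1/q]$.

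To attain the bound, let $W\sim{\rm Ber}(a)$. Let all $Z_k$ be uniform when $W=1$ and zero when $W=0$. Then $\pi=a(1-1/q)$, and (11) reduces to (12). The bound on $R_0$ in (12) decreases strictly in $a$ and equals $\log q-H(T)\ge0$ at $a=1$, so it is always nonnegative. Equality holds in (16), and $a$ can be chosen so that $\pi=\pi^*$.

By (10), $g'(\pi)=\lambda\log(\rho(\pi)/\alpha)$ on $[0,1-1/q]$. There are three cases.

- If $\lambda\le\alpha$, then $\rho(0)\le\alpha$. So $\pi^*=0$ and $g(\pi^*)=0$.
- The condition $\lambda\ge\beta$ is equivalent to $\rho(1-1/q)=\lambda/(q-(q-1)\lambda)\ge\alpha$. In this case $\pi^*=1-1/q$.
- If $\alpha<\lambda<\beta$, then $\pi^*$ is interior and $\rho(\pi^*)=\alpha$. Thus $\lambda\pi^*=(\lambda-\alpha)/(1-\alpha)$. By (9), $\phi_\lambda(\pi^*)=h(\lambda)-(1-\lambda\pi^*)h(\alpha)$, and so
$$
g(\pi^*)=-\frac{\lambda-\alpha}{1-\alpha}\log\alpha-h(\lambda)+\frac{1-\lambda}{1-\alpha}h(\alpha)=D(\lambda\|\alpha).
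$$

This proves the formula. In the first two cases $W$ is constant, so TIN is optimal.

Now let $\alpha<\lambda<\beta$. By the support lemma and compactness, the best TIN sum rate is attained by some $V$ independent of $S$. Suppose that it equals $C_{\rm sum}$. Then (13), (15) and (16) force $\pi=\pi^*$, $I(S;V|T)=0$, and equality in Lemma 1 for every value of $W$ that has positive probability. The last condition gives $\mathsf P(Z=0|W=w)\in\{1,1/q\}$.

The condition $I(S;V|T)=0$ gives (14). By independence, the left side of (14) equals $\mathsf P(W=v)$. Hence $W$ is independent of the event $\{Z=0\}$, and $\pi\in\{0,1-1/q\}$. This contradicts the fact that $\pi^*$ is interior. ∎

**Remark 2.** In the middle regime, the optimal scheme has $\mathsf P(S=1|V=0)=\alpha$ and $\mathsf P(S=1|V=1)=\beta$. The coordination codeword thus divides the block into two parts whose duty cycles are the two thresholds. The interferers are silent in the on-slots of the first part and transmit freely in the second.

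**Remark 3.** If all nodes know the schedule, the sum capacity is $(K+1-\lambda)\log q$. This is achieved when the primary pair uses only the off-slots, and it is optimal because $R_0+R_1\le(2-\lambda)\log q$ [1, Remark 2]. Its excess over $C_{\rm sum}$ is

$$
\min_{0\le a\le1}\big[(K-1)\lambda(1-a)\log q+\phi_\lambda(a(1-1/q))\big],
$$

which is positive for $K\ge2$. As $q\to\infty$, the minimizing $a$ tends to $1$ and the excess tends to $\phi_\lambda(1)=h(\lambda)$, the full entropy of the schedule.

### D. Proof of Theorem 4

The inclusion $\mathcal R\subseteq\mathcal C_{\rm eq}$ was shown above. Write $\pi_a=a(1-1/q)$, so that $c\pi_a=a\log q$.

Suppose that $\lambda\ge\beta$, so that $g$ is increasing on $[0,1-1/q]$. Take $(R_0,R)\in\mathcal C_{\rm eq}$ and a corresponding pmf in (11). Let $a\in[0,1]$ be the smallest value for which the first bound in (12) holds. Then $H(Z_k|W)\ge c\pi_a$ for every $k$. It suffices to show that

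$$
\lambda H(Z|W)+\phi_\lambda(\pi)\ge\lambda c\pi_a+\phi_\lambda(\pi_a).
$$

If $\pi\ge\pi_a$, this follows from $H(Z|W)\ge H(Z_1|W)$ and the monotonicity of $\phi_\lambda$. If $\pi<\pi_a$, then (15) gives

$$
\lambda H(Z|W)+\phi_\lambda(\pi)\ge\lambda Kc\pi_a-g(\pi)\ge\lambda Kc\pi_a-g(\pi_a)=\lambda c\pi_a+\phi_\lambda(\pi_a).
$$

Now suppose that $\lambda<\beta$. Choose $a\in(0,1)$ with $g'(\pi_a)<0$, so that

$$
\kappa:=1+\frac{\phi_\lambda'(\pi_a)}{\lambda c}>K.
$$

By the convexity of $\phi_\lambda$, the corner of (12) with parameter $a$ maximizes $R_0+\kappa R$ over $\mathcal R$.

Modify the pmf that achieves this corner by splitting $W=0$ into $K$ equally likely values. In the $k$th of them, let $Z_k$ equal a fixed nonzero element with probability $\theta$ and zero otherwise, and let the other summands be zero. The bound on $R$ rises by $\lambda(1-a)h(\theta)/K$. The bound on $R_0$ falls by $\lambda(1-a)h(\theta)+O(\theta)$, and it stays positive for small $\theta$ because $a<1$. Hence $R_0+\kappa R$ changes by

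$$
\lambda(1-a)(\kappa/K-1)h(\theta)-O(\theta).
$$

This is positive for small $\theta$, since $h(\theta)/\theta\to\infty$. The new point lies outside $\mathcal R$. ∎

## V. The On/Off Channel with Private Schedules

### A. Result for Private Schedules

**Theorem 5.** For the channel (3), consider the rate tuples such that

$$
\begin{aligned}
R_k&\le(1-\lambda\mu_k)\log q+\lambda\mu_kH(Z_k|W),\qquad k\in[1:K],\\
R_0&\le\log q-\lambda H(Z|W)-\phi_\lambda\big(\mathsf P(Z\ne0)\big)
\end{aligned} \tag{17}
$$

for some pmf $p(w)\prod_kp(z_k|w)p(b_k)$ with $|\mathcal W|\le K+2$, where $Z=\sum_kB_kZ_k$. For every $G$, this region is achievable and attains the sum capacity. For $q=2$, it is the capacity region.

In particular, if $q=2$ and $\lambda=1$, then TIN achieves the entire capacity region. It is the convex hull of the regions

$$
R_k\le1-\mu_k+\mu_kh(p_k),\qquad R_0\le1-h\big((\mu_1p_1)*\dots*(\mu_Kp_K)\big),\qquad p_k\in[0,1].
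$$

For binary inputs, the optimality of TIN found in [1] therefore extends to independent schedules, although it does not extend to a shared one.

### B. Proof of Theorem 5

*Achievability.* In (5), choose $V$ as in the proof of Theorem 2, with the present definition of $Z$. Let $X_k$ have the law $p(z_k|w)$, with $w=V$, when $S=B_k=1$, and let it be uniform otherwise. Identity (13) still holds, and it gives (17).

*Converse.* Let $J$ be an independent uniform time index. Since the state is i.i.d.,

$$
I(S^n;T^n)\ge\sum_iI(S_i;T_i)\ge nI(S_J;T_J)=n\phi_\lambda(\bar\pi),
$$

where $\bar\pi=\mathsf P(T_J\ne0|S_J=1)$. Fano's inequality now gives

$$
n(R_k-\epsilon_n)\le H(X_k^n,B_k^n|S^n)-nh(\mu_k), \tag{18}
$$

$$
n(R_0-\epsilon_n)\le n\log q-H(T^n|S^n)-n\phi_\lambda(\bar\pi). \tag{19}
$$

The pairs $(X_k^n,B_k^n)$ are independent across $k$ given $S^n$. In both parts below, $W$ has the law of $(J,S^n)$ given $S_J=1$. At the end of each part, the support lemma reduces its alphabet to $K+2$ values, and we let $n\to\infty$.

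*Sum rate, any $G$.* Since $T_i$ is a function of $(\mathbf X_i,\mathbf B_i,S_i)$,

$$
\begin{aligned}
\sum_kH(X_k^n,B_k^n|S^n)-H(T^n|S^n)&=H(\mathbf X^n,\mathbf B^n|S^n,T^n)\\
&\le\sum_iH(\mathbf X_i,\mathbf B_i|S^n,T_i)\\
&=\sum_i\Big[\sum_kH(X_{ki},B_{ki}|S^n)-H(T_i|S^n)\Big].
\end{aligned}
$$

Given $W=(i,s^n)$, let $Z_k$ have the law of $X_{ki}$ given $S^n=s^n$ and $B_{ki}=1$. Then $\mathsf P(Z\ne0)=\bar\pi$ and $\frac1n\sum_iH(T_i|S^n)=\lambda H(Z|W)$. Also,

$$
\frac1n\sum_iH(X_{ki},B_{ki}|S^n)-h(\mu_k)\le(1-\lambda\mu_k)\log q+\lambda\mu_kH(Z_k|W).
$$

Adding (18) and (19) therefore bounds the sum rate by the sum of the right sides of (17). If the resulting bound on $R_0$ is negative, this sum is below $K\log q$, which (17) attains with uniform $Z_k$. In either case the region attains the sum capacity.

*Whole region, $q=2$.* We use Mrs. Gerber's lemma [15]: for fixed $r$, the map $u\mapsto h(r*h^{-1}(u))$ is convex on $[0,1]$, where $h^{-1}$ takes values in $[0,1/2]$. We apply it to independent summands in the manner of [16].

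Fix $(i,s^n)$ with $s_i=1$, and condition on $S^n=s^n$. Define

$$
C_k=(X_k^{i-1},B_k^{i-1}),\qquad N_k=B_{ki}X_{ki},\qquad t_k=h^{-1}\big(H(N_k|C_k)\big).
$$

Let $\tau_k=\mathsf P(N_k=1)$. Since $h(t_k)\le h(\tau_k)$ and $t_k\le1/2$, we have $t_k\le\tau_k\le\mu_k$. By (9), $I(B_{ki};N_k)=\phi_{\mu_k}(\tau_k/\mu_k)\ge\phi_{\mu_k}(t_k/\mu_k)$. Therefore

$$
\begin{aligned}
H(X_{ki},B_{ki}|C_k)-h(\mu_k)&\le H(N_k|C_k)-I(B_{ki};N_k)+H(X_{ki}|B_{ki},N_k)\\
&\le h(t_k)-\phi_{\mu_k}(t_k/\mu_k)+1-\mu_k\\
&=1-\mu_k+\mu_kh(t_k/\mu_k).
\end{aligned} \tag{20}
$$

When $s_i=0$, the left side of (20) is at most $1$.

Return to $s_i=1$, and put $t=t_1*\dots*t_K\le1/2$. The pairs $(C_k,N_k)$ are independent across $k$. Given $C_k=c_k$ for all $k$, the entropy of $T_i$ is thus $h(r_1*\dots*r_K)$, where $r_k=h^{-1}(H(N_k|C_k=c_k))$. We average over one $C_k$ at a time, using Mrs. Gerber's lemma and Jensen's inequality. Since $T^{i-1}$ is a function of $(C_1,\dots,C_K)$, this gives

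$$
H(T_i|T^{i-1})\ge H(T_i|C_1,\dots,C_K)\ge h(t). \tag{21}
$$

In particular $H(T_i)\ge h(t)$, so $\mathsf P(T_i=1)\ge t$.

Given $W=(i,s^n)$, now let $Z_k\sim{\rm Ber}(t_k/\mu_k)$, so that $Z\sim{\rm Ber}(t)$. The chain rule in (18), together with (20), gives the bounds on $R_k$ in (17). Averaging (21) and its consequence gives

$$
H(T^n|S^n)\ge n\lambda H(Z|W),\qquad\bar\pi\ge\mathsf P(Z\ne0).
$$

Since $\phi_\lambda$ is nondecreasing, (19) gives the bound on $R_0$. ∎

## VI. Extensions

### A. Noisy Direct Links

**Theorem 6.** In (1), replace the direct links by independent memoryless channels $p(y_k|x_k,s)$, with $T$ still drawn from $p(t|\mathbf y,s)$. Suppose that decoders $1,\dots,K$ know $S^n$. Then the capacity region is (4) with $I(X_k;Y_k|V,S)$ in place of $H(Y_k|V,S)$.

*Proof.* Select $v^n$ from $s^n$ as before. For each $s^n$, generate $2^{nR_k}$ codewords for encoder $k$ from $\prod_ip(x_{ki}|v_i,s_i)$. Decoder $k$ knows $(v^n,s^n)$, so joint typicality decoding succeeds if $R_k<I(X_k;Y_k|V,S)-\delta(\epsilon)$. Averaged over these codebooks, the inputs have the law of the reference experiment in Section III-B. The analysis of decoder $0$ is therefore unchanged.

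In the converse, (8) still holds, and

$$
n(R_k-\epsilon_n)\le\sum_iI(X_{ki};Y_{ki}|S^n,Y_k^{i-1})=nI(X_k;Y_k|A)=nI(X_k;Y_k|V,S).
$$

The remaining steps are those of Section III-C. ∎

In particular, revealing the state to decoders $1,\dots,K$ does not enlarge the region of Theorem 1.

### B. Cribbing from the Primary Transmitter

The regions of Theorems 1 and 6 are unchanged if every interferer knows $M_0$. To see this, condition every term of the converse on $M_0$, and append $M_0$ to both $U_i$ and $A_i$. All steps remain valid because $M_0$ is independent of the state and of the other messages. The partial cribbing studied in [1] therefore brings no gain in these channels.

## VII. Discussion

Interferers that share a schedule could align their signals in many ways, for example by using a common linear code that depends on the schedule. Theorem 1 shows that none of these improves on one coordination codeword followed by conditionally independent inputs. For the sum rate of the channel (2), that codeword only has to mark the slots in which everyone interferes.

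The converse of Theorem 1 uses the additive primary link in (6), and it uses the dependence of $T$ on the direct outputs alone in (8). We make no claim for channels that lack these properties. For private schedules and $q>2$, we have determined the sum capacity but not the whole region.

## Appendix: An Entropy Inequality on Finite Groups

**Lemma 1.** Let $K\ge2$, let $Z_1,\dots,Z_K$ be independent $G$-valued random variables with sum $Z$, and let $c=q\log q/(q-1)$. Then

$$
\sum_{k=1}^KH(Z_k)-H(Z)\le(K-1)\,c\,\mathsf P(Z\ne0).
$$

Equality holds if and only if $\mathsf P(Z\ne0)=0$ or every $Z_k$ is uniform on $G$.

*Proof.* Both stated cases give equality, since in the first all summands are constant.

Let $K=2$. We examine the first-order condition at an extremizer, as is done for logarithmic Sobolev inequalities in [17]. The function

$$
F(p_1,p_2)=H(Z_1)+H(Z_2)-H(Z)-c\,\mathsf P(Z\ne0)
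$$

is continuous in the pmfs of $Z_1$ and $Z_2$. Let $(p_1,p_2)$ be any maximizer. By symmetry, assume that the largest atom of the two pmfs is $m=p_1(x)$. Then $1/q\le m\le1$. If $m=1$, then $F=-c\,\mathsf P(Z\ne0)\le0$.

If $m<1$, replace $p_1$ by $(1-\theta)p_1+\theta\delta_x$, where $\delta_x$ is the unit mass at $x$. For small $\theta$ of either sign this is a pmf, and the supports of $Z_1$ and $Z$ do not change. At $\theta=0$,

$$
\begin{aligned}
\tfrac{d}{d\theta}H(Z_1)&=-\log m-H(Z_1),\\
\tfrac{d}{d\theta}H(Z)&=H(Z_2)+\Delta-H(Z),\\
\tfrac{d}{d\theta}\mathsf P(Z\ne0)&=1-p_2(-x)-\mathsf P(Z\ne0),
\end{aligned}
$$

where $\Delta\ge0$ is the relative entropy of the law of $x+Z_2$ with respect to that of $Z$. The derivative of $F$ vanishes at a maximizer. Since $p_2(-x)\le m$, this gives

$$
F(p_1,p_2)=-\log m-\Delta-c\big(1-p_2(-x)\big)\le-\log m-c(1-m).
$$

The last expression is strictly convex in $m$ and vanishes at $m=1/q$ and at $m=1$. It is therefore negative between these points. Hence $\max F=0$, and every pair with $F=0$ is a maximizer. Such a pair has either $m=1$ and $\mathsf P(Z\ne0)=0$, or $m=1/q$, in which case both pmfs are uniform.

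For general $K$, put $\Sigma_j=Z_1+\dots+Z_j$. The remaining summands are independent of $\Sigma_j$, so $\mathsf P(Z=0)\le\max_z\mathsf P(\Sigma_j=z)$. Apply the two-variable case after translating $Z_j$ so that $0$ is a most likely value of $\Sigma_j$. This gives

$$
H(\Sigma_{j-1})+H(Z_j)-H(\Sigma_j)\le c\big(1-\max_z\mathsf P(\Sigma_j=z)\big)\le c\,\mathsf P(Z\ne0).
$$

Summing over $j=2,\dots,K$ proves the inequality. If equality holds and $\mathsf P(Z\ne0)>0$, then each two-variable inequality is an equality with a positive right side. So $\Sigma_{j-1}$ and $Z_j$ are uniform for every $j\ge2$, and all summands are uniform. ∎
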